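# LEARNING FOR A PLANNED ACQUISITION POLICY WITHOUT A PROPENSITY MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Historical images can be reweighted to train a classifier for a policy that multiplies the odds of one acquisition protocol by $\delta$, but the weights require the historical propensity. We determine what can be learned when nothing is assumed about that propensity. Suppose each patient contributes $k\ge1$ records, and let $\tau=(\sqrt\delta-1)/(\sqrt\delta+1)$. We give explicit record weights that use no metadata and whose squared relative bias, averaged under the planned policy, equals $\tau^{2k}$ at every propensity. For $k=1$, they use the multiplier $\sqrt\delta$ in place of $\delta$. They attain the large-sample minimax error for evaluating a bounded loss, which is exactly $\tau^k/2$, even among methods that observe all confounders. We also determine the minimax excess Brier risk, up to constants, for every number of patients, number of records per patient, and classifier dimension. This risk is of the order of the identification error plus the parametric rate throughout this range if and only if $\delta\le9$. For larger multipliers it can be polynomially larger than both.

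## 1 INTRODUCTION

A laboratory that makes one staining protocol cheaper changes how often its staff choose it. If those choices follow a logit model, every patient's odds of receiving the protocol are multiplied by the same factor. The laboratory may know this factor without knowing any patient's odds, which depend on judgments that are hard to model and often go unrecorded. Two laboratories with identical archives can then need different classifiers after the same change.

Anonymous (2027) formulates the problem of learning an image-only classifier under such an incremental intervention (Kennedy, 2019) and reduces training to a Brier objective with precomputed record weights. Its guarantees require an accurate propensity estimate, and its correction increases risk in a simulation where the propensity model omits covariates. We ask which precomputed weights are best when no propensity model is available, and whether any other method can do better. We allow several records per patient. That paper treats such records as a constraint on sample splitting; here they take the place of the propensity model.

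This question differs from sensitivity analysis for incremental effects, which tilts the propensity given recorded covariates and limits the strength of confounding (Shen et al., 2026). Our policy acts on each patient's own odds, and patient-level confounding is unrestricted. The closest construction is that of Lee & Weidner (2021), who bound average treatment effects using weights that are polynomial in the propensity and are estimated from other units' assignments. We use the same device. In fixed-effects panels, identified sets and biases for average effects can shrink exponentially with panel length (Chernozhukov et al., 2013; Davezies et al., 2021; Beyhum et al., 2026). The planned share of a protocol is such an average effect. A prediction risk also involves an unrestricted conditional loss in each protocol, and we seek one set of weights that is optimal for all these losses.

Work on binomial mixtures instead estimates the distribution of the latent probabilities (Tian et al., 2017; Vinayak et al., 2019; Lee & Kennedy, 2026). The trade-off between the degree of a polynomial and the size of its Bernstein coefficients comes from that literature. Polyanskiy & Wu (2019) characterize rates for linear functionals of mixtures through a modulus of continuity. We obtain an explicit rate for learning the whole classifier, without logarithmic gaps.

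We make three contributions. First, we construct weights whose error is the same at every propensity and show that they are uniquely optimal. Second, we find the exact minimax error for policy-risk evaluation and the asymptotically exact constant for excess Brier risk. Third, we determine the finite-sample minimax rate, which changes form at $\delta=9$ and gives the number of records per patient needed for the parametric rate.

## 2 Counterfactual target and partial identification

Let $C$ collect a patient's pre-assignment characteristics, whether recorded or not. The patient has $k$ specimens. Specimen $j$ has a class $Y_j\in\{0,\dots,K-1\}$, potential images $H_j^0,H_j^1\in\mathcal H$, an assigned environment $A_j\in\{0,1\}$, and an observed image $H_j$. We observe $(A_j,H_j,Y_j)_{j\le k}$ for $N$ independent and identically distributed patients. Throughout, $K\ge2$ and $|\mathcal H|\ge2$.

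**Assumption 1** (Consistency). $H_j=H_j^{A_j}$.

**Assumption 2** (Shared propensity). Given $C$ and $(Y_j,H_j^0,H_j^1)_{j\le k}$, the assignments $A_1,\dots,A_k$ are independent Bernoulli variables with mean $\pi_0(C)$.

The measurable function $\pi_0$ is arbitrary and may equal zero or one. A patient's labels and potential images may be arbitrarily dependent. For $k=1$, Assumption 2 places no restriction on the observed data.

Fix $\delta>1$; smaller multipliers are covered by exchanging the environments. For $p\in[0,1]$, write

$$
d(p)=1+(\delta-1)p,\qquad q(p)=\frac{\delta p}{d(p)},\qquad w(a,p)=\frac{\delta^a}{d(p)},\qquad \tau=\frac{\sqrt\delta-1}{\sqrt\delta+1}.
$$

The intervention law $P_\delta$ of $(C,A,H,Y)$ draws a patient, selects a specimen uniformly, and images it in environment $A\sim\mathrm{Bernoulli}\{q(\pi_0(C))\}$. Its density with respect to the historical law $P_1$ is $w(A,\pi_0(C))\in[\delta^{-1},\delta]$. For an image-only predictor $f:\mathcal H\to\Delta^{K-1}$ and the one-hot label $\mathbf Y$, the target risk is

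$$
\mathcal R_\delta(f)=\mathbb E_\delta L_f,\qquad L_f=\|f(H)-\mathbf Y\|_2^2 .
$$

Its minimizer is $f_\delta^*(h)=\mathbb E_\delta(\mathbf Y\mid H=h)$.

Without $C$, this predictor is not identified. Consider the example of Anonymous (2027), with $k=1$, $\delta=9$, a fair binary label, and $H^a=Y\oplus a$. If every patient has propensity $1/4$, then $P_\delta(H\ne Y)=3/4$. If a quarter of the patients have propensity one and the others have propensity zero, the historical records have the same law, but $P_\delta(H\neq Y)=1/4$. Theorem 1 will show that no pair of indistinguishable populations has a larger gap.

## 3 Propensity-free risk learning

A *weight table* is a function $v:\{0,1\}\times\{0,\dots,k-1\}\to\mathbb R$. It gives record $j$ the weight $v(A_j,S_j)$, where $S_j=\sum_{j'\ne j}A_{j'}$ counts the patient's other records in environment 1. Indexing patients by $i$, define

$$
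\widehat Vg=\frac1{Nk}\sum_{i=1}^N\sum_{j=1}^k v(A_{ij},S_{ij})\,g(H_{ij},Y_{ij}),\qquad Vg=\mathbb E\widehat Vg .
$$

Let $\bar v(a,p)=\mathbb E\,v(a,S)$ for $S\sim\mathrm{Binomial}(k-1,p)$, and put $\rho_a(p)=\bar v(a,p)/w(a,p)$. Given $C$, the count $S_j$ is independent of $(A_j,H_j,Y_j)$. Hence

$$
Vg=\mathbb E_\delta\{\rho\,g(H,Y)\},\qquad \rho=\rho_A(\pi_0(C)). \tag{1}
$$

We measure the error of a table by

$$
\chi_v^2(p)=\{1-q(p)\}\{\rho_0(p)-1\}^2+q(p)\{\rho_1(p)-1\}^2,
$$

so that $\mathbb E_\delta(\rho-1)^2=\mathbb E\chi_v^2(\pi_0(C))$.

Let $[t^r]F$ denote the coefficient of $t^r$ in a polynomial $F$. For $-k\le l<k$ and $0\le m\le k$, define

$$
b_l(a,S)=\frac{\delta^{a/2}(-1)^S}{\binom{k-1}{S}}\,[t^{2S+a}]\,(1+t)^{k+l}(1-t)^{k-1-l},\qquad v_m=(1-\tau)\sum_{l=0}^{m-1}\tau^l\,b_l . \tag{2}
$$

**Proposition 1.** *For every $p\in[0,1]$ and $0\le m\le k$,*

$$
\chi^2_{v_m}(p)=\tau^{2m}.
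$$

*Moreover, $v_k$ is the unique table minimizing $\sup_p\chi_v^2(p)$.*

The proof places the weights for the two environments in the real and imaginary parts of one function. The true weights then form a geometric series, and $v_m$ is its partial sum (Appendix A). For $k=1$,

$$
v_1(a,0)=\frac{2\,\delta^{a/2}}{1+\sqrt\delta}.
$$

Raising importance weights to a power is a familiar way to reduce variance (Shimodaira, 2000). Here the power $1/2$ minimizes worst-case bias.

### 3.1 Learning with precomputed weights

Let $\mathcal F$ be a convex set of simplex-valued predictors. We train by minimizing $\widehat VL_f$ over $\mathcal F$, with no nuisance fits or sample splitting. Weights can be negative when $k\ge2$, so this objective need not be convex. The guarantee therefore requires only a *stationary point*, meaning $\widehat f\in\mathcal F$ such that

$$
\widehat V\big[(\widehat f-\mathbf Y)^T(f-\widehat f)\big]\ge0\quad\text{for all }f\in\mathcal F. \tag{3}
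$$

Every local minimizer satisfies Equation (3). A population stationary point satisfies it with $V$ in place of $\widehat V$. We assume that estimators and suprema are measurable.

**Proposition 2.** *Under Assumptions 1–2, let $\chi^2=\mathbb E\chi_v^2(\pi_0(C))$. Every population stationary point has target risk at most $\inf_{\mathcal F}\mathcal R_\delta+2\chi^2$. If, for each class, the corresponding coordinates of the predictors in $\mathcal F$ span a space of dimension at most $D$, then every $\widehat f$ satisfying Equation (3) obeys*

$$
\mathbb E\mathcal R_\delta(\widehat f)-\inf_{f\in\mathcal F}\mathcal R_\delta(f)\le4\chi^2+32\,\delta K\,\|v\|_\infty^2\,\frac DN. \tag{4}
$$

Appendix B gives the proof.

### 3.2 Exact worst-case error

We now compare $v_k$ with arbitrary procedures. Worst cases are taken over all laws satisfying Assumptions 1–2.

**Theorem 1.** *Use the table $v_k$.*

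*(a) For every $g$ with values in $[0,1]$, the estimator $\widehat T=\frac12+\widehat V(g-\frac12)$ satisfies*

$$
\mathbb E|\widehat T-\mathbb E_\delta g|\le\frac{\tau^k}2+\frac{\|v_k\|_\infty}{2\sqrt N}.
$$

*For some such $g$, every estimator has worst-case mean absolute error at least $\tau^k/2$, for every $N$.*

*(b) In any convex class, every population stationary point has class-relative excess Brier risk at most $2\tau^{2k}$. If $\eta=(1+2k\sqrt\delta)\tau^k<1$, the minimizer $f_v$ of $VL_f$ over all predictors satisfies*

$$
\mathcal R_\delta(f_v)-\mathcal R_\delta(f_\delta^*)\le\frac{\tau^{2k}}{2(1-\eta)^2}.
$$

*Every learner has worst-case expected excess Brier risk at least $\tau^{2k}/2$, for every $N$.*

*Both lower bounds hold even if $C$ is observed and known to be uniform on $[0,1]$.*

Thus the large-sample minimax evaluation error is exactly $\tau^k/2$. The Brier constant $1/2$ is exact as $k\to\infty$ or $\delta\to1$. Recording continuous metadata does not improve either limit unless one also restricts the laws under consideration.

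The lower bound in (a) concerns only the planned share of environment 1. It rests on Chebyshev's classical best approximation of a simple pole (Achieser, 1956). The upper bound shows that arbitrary dependence of the loss on the patient and the environment adds nothing to this error, and that one table attains it for all losses. The proof is in Appendix C.

### 3.3 Minimax excess-risk rate

For large $\delta$, the entries of $v_k$ can grow exponentially with $k$. A finite sample then supports only part of the series. Define

$$
\kappa_l=\frac{\binom{2k}k}{\binom{2k}{k+l}}=\prod_{j=1}^l\frac{k+j}{k-j+1},\qquad m_*=\max\{0\le l\le k:\kappa_l\le N/D\}. \tag{5}
$$

Constants in $\lesssim$ and $\asymp$ depend only on $\delta$ and $K$.

**Proposition 3.** *For every $0\le m\le k$, the table $\widetilde v_m$ in Equation (14) satisfies*

$$
\sup_p\chi_{\widetilde v_m}(p)\lesssim\tau^m,\qquad\|\widetilde v_m\|_\infty\lesssim1+\tau^m\sqrt{\kappa_m}.
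$$

The table $\widetilde v_m$ is a partial sum from Equation (2) with at most two added terms. These terms remove a polynomial factor in $k$ from the bound on its entries (Appendix D).

Let $\mathfrak M(N,k,D)$ be the minimax expected excess Brier risk, relative to $f_\delta^*$, when $\mathcal H$ has $D$ elements.

**Theorem 2.** *For all $k\ge1$ and $N\ge D\ge2$, whether or not $C$ is observed,*

$$
\mathfrak M(N,k,D)\asymp\frac DN+\tau^{2m_*}. \tag{6}
$$

*Any stationary point for the table $\widetilde v_{m_*}$ attains this rate. The upper bound also holds for class-relative excess risk over every class in Equation (4), on any image space.*

Classifier dimension therefore affects the bias as well as the variance, since a larger $D$ can lower $m_*$. To describe the rate, put $\lambda=\log(1/\tau)$ and

$$
I(x)=\int_0^x\operatorname{artanh}u\,du=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad 0\le x\le1.
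$$

**Corollary 1.** *(a) If $\delta\le9$, then $\mathfrak M(N,k,D)\asymp D/N+\tau^{2k}$ for all $k\ge1$ and $N\ge D\ge2$.*

*(b) Suppose $n=N/D\to\infty$ and $k/\log n\to c\in(0,\infty)$. Let $x_c$ solve $I(x_c)=\min\{\log2,1/(2c)\}$. Then*

$$
\mathfrak M(N,k,D)=n^{-\min(1,\,2c\lambda x_c)+o(1)} .
$$

*Set $\bar x=\max\{x\in[0,1]:I(x)\le\lambda x\}$ and $c_\delta=1/(2\lambda\bar x)$. The risk is of order $D/N$ if $c>c_\delta$ and polynomially larger if $c<c_\delta$.*

*(c) If $\delta>9$, the interval $1/(2\log2)<c<c_\delta$ is nonempty. In this interval, $\mathfrak M(N,k,D)$ exceeds $D/N+\tau^{2k}$ by a positive power of $n$.*

Appendix E proves both results. For large $\delta$, the identification error falls below $D/N$ at about $(\sqrt\delta/4)\log n$ records per patient. Attaining the rate $D/N$ requires about $(\delta/16)\log n$.

## 4 Examples and extensions

Table 1 lists the optimal weights at $\delta=9$, the multiplier in the main experiments of Anonymous (2027). Each additional record halves the minimax evaluation error.

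Table 1: The weights $v_k(a,S)$ at $\delta=9$, listed for $S=0,\dots,k-1$.

| $k$ | Environment 0 | Environment 1 | Minimax evaluation error |
|---|---|---|---|
| 1 | $1/2$ | $3/2$ | $1/4$ |
| 2 | $3/4,\ -1/4$ | $15/4,\ 3/4$ | $1/8$ |
| 3 | $7/8,\ -3/8,\ 3/8$ | $45/8,\ 3/8,\ 9/8$ | $1/16$ |

In the example of Section 2, unweighted training has population excess risk $1/2$ in the first population. Policy weighting with the observed share $\widehat\pi=1/4$ has excess risk $1/2$ in the second. The square-root weights have excess risk $1/8$ in both, which matches the lower bound in Theorem 1(b).

**Using a fitted propensity.** Let $\widehat\pi(C)\in[0,1]$ be fitted on independent patients, and put $\zeta(p)=1-d(p)/d(\widehat\pi)$. For each patient, use the table whose mean is

$$
\bar v(a,p)=w(a,\widehat\pi)+\zeta(p)\,\bar v_{k-1}(a,p).
$$

This polynomial has degree at most $k-1$, so the table exists (Appendix A). The role of $\widehat\pi$ parallels that of the reference propensity in Lee & Weidner (2021). Since $w(a,\widehat\pi)=\{1-\zeta(p)\}w(a,p)$, we have $w-\bar v=\zeta(w-\bar v_{k-1})$, and hence $\chi_v^2(p)=\zeta(p)^2\tau^{2(k-1)}$. The proof of Proposition 2 allows the table to depend on $C$. It bounds the population excess risk by

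$$
2(\delta-1)^2\,\tau^{2(k-1)}\,\mathbb E\{\widehat\pi(C)-\pi_0(C)\}^2 .
$$

For $k=1$, this is a squared propensity-error bound of the kind in Proposition 4 of Anonymous (2027). Each further record multiplies it by $\tau^2$, although the sampling term may increase.

**More than two environments.** Suppose assignments take values in any space, and the policy multiplies their conditional law by a known function $\delta(a)\in[1,\delta]$ before renormalizing. Draw independent bits $A_j'$ with means $\{\delta(A_j)-1\}/(\delta-1)$. Then $\mathbb E(\delta^{A_j'}\mid A_j)=\delta(A_j)$, so tilting these bits produces the planned image–label law. Equation (1) holds with $A'$ in place of $A$. All our upper bounds follow, with no dependence on the number of environments.

## 5 Discussion and Limitations

**When to use these weights.** The guarantees concern the worst case over propensities, and a correct propensity model can do better. The tables are useful when no such model is credible. For $\delta<9$, the entries of $v_k$ are bounded uniformly in $k$ (Appendix D), so $v_k$ itself is rate-optimal and needs no tuning.

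For $k\ge2$, Assumption 2 is substantive. It excludes specimen-level confounding and quotas within a patient. We assume complete labels and a common number of records per patient. The Brier upper bounds require convexity in predictions, and the constants in Theorem 2 are not uniform in $\delta$. For general fixed $(k,\delta)$, we determine the limiting Brier constant only within a factor of four. We have not evaluated the weights on real images.

## A The constant-error identity

The Bernstein polynomials form a basis. Thus $v\mapsto\bar v$ is a linear bijection from tables to pairs of polynomials of degree at most $k-1$. Write $p=\sin^2\theta$ with $0\le\theta\le\pi/2$, and define the *symbol* of a table by

$$
\Omega_v(\theta)=\bar v(0,p)\cos\theta+\mathrm i\,\delta^{-1/2}\,\bar v(1,p)\sin\theta .
$$

Since $d(p)=\cos^2\theta+\delta\sin^2\theta$, the same expression for the true weights is

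$$
\Omega_*(\theta)=\frac1{\cos\theta-\mathrm i\sqrt\delta\sin\theta}=(1-\tau)\sum_{l\ge0}\tau^le^{\mathrm i(2l+1)\theta}. \tag{7}
$$

Define $\phi\in[0,\pi/2]$ by $\sin^2\phi=q(p)$. Then $\sqrt d\,\Omega_*=e^{\mathrm i\phi}$, and

$$
\sqrt d\,(\Omega_*-\Omega_v)=(1-\rho_0)\cos\phi+\mathrm i(1-\rho_1)\sin\phi,\qquad\chi_v^2=d\,|\Omega_*-\Omega_v|^2. \tag{8}
$$

For $t=\mathrm i\tan\theta$ with $\theta<\pi/2$,

$$
\begin{aligned}
(\cos\theta)^{2k-1}(1+t)^{k+l}(1-t)^{k-1-l}&=e^{\mathrm i(2l+1)\theta},\\
(\cos\theta)^{2k-1}t^{2S+a}&=(-1)^Sp^S(1-p)^{k-1-S}(\mathrm i\sin\theta)^a(\cos\theta)^{1-a}.
\end{aligned}
$$

Expanding the first line and using the second shows that $b_l$ has symbol $e^{\mathrm i(2l+1)\theta}$. In particular, for $l\ge0$ its mean polynomials do not depend on $k>l$, and so have degree at most $l$. Summing the tail of Equation (7) gives

$$
\sqrt d\,(\Omega_*-\Omega_{v_m})=\tau^me^{\mathrm i(\phi+2m\theta)}. \tag{9}
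$$

Equation (8) now yields $\chi_{v_m}^2=\tau^{2m}$.

The functions $e^{\mathrm i(2l+1)\theta}$, $l\in\mathbb Z$, are orthogonal for the real inner product $\operatorname{Re}\int_0^{\pi/2}F\overline G\,d\theta$. The $2k$ tables $b_{-k},\dots,b_{k-1}$ therefore form a basis of all tables. By Equation (7), $v_k$ uniquely minimizes

$$
\int_0^{\pi/2}|\Omega_*-\Omega_v|^2\,d\theta=\int_0^{\pi/2}\frac{\chi_v^2(p)}{d(p)}\,d\theta .
$$

Any table with $\sup_p\chi_v^2\le\tau^{2k}$ also minimizes this integral, and hence equals $v_k$. This proves Proposition 1. □

## B Excess risk of stationary points

Fix a comparator $f^\circ\in\mathcal F$. For $f\in\mathcal F$, put $u=f-f^\circ$, $G_f=(f-\mathbf Y)^Tu$, and $\|u\|_\delta^2=\mathbb E_\delta\|u(H)\|_2^2$. Then $L_f-L_{f^\circ}=2G_f-\|u\|_2^2$ and $|G_f|\le\sqrt2\|u\|_2$. Equation (1) and Cauchy–Schwarz give

$$
\mathcal R_\delta(f)-\mathcal R_\delta(f^\circ)\le2VG_f+2\sqrt2\,\chi\|u\|_\delta-\|u\|_\delta^2 .
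$$

At a population stationary point, $VG_f\le0$, so the right side is at most $2\chi^2$.

At an empirical stationary point, $\widehat VG_{\widehat f}\le0$. Using $2\sqrt2\chi x-x^2/2\le4\chi^2$ and $w\ge\delta^{-1}$, we obtain

$$
\mathcal R_\delta(\widehat f)-\mathcal R_\delta(f^\circ)\le4\chi^2+\sup_{f\in\mathcal F}\Big\{2(V-\widehat V)G_f-\frac1{2\delta}\mathbb E_1\|u(H)\|_2^2\Big\}.
$$

The expression in braces is a sum over classes and an average over specimen positions. It suffices to bound its expected supremum by $32\delta\Lambda^2D/N$ for each class $y$ and position $j$, where $\Lambda=\|v\|_\infty$. For fixed $(y,j)$, the summands

$$
g_i(f)=v(A_{ij},S_{ij})\{f_y(H_{ij})-\mathbf 1(Y_{ij}=y)\}\,u_y(H_{ij})
$$

are independent and identically distributed across patients. Each is $2\Lambda$-Lipschitz in $f_y(H_{ij})\in[0,1]$.

We use an offset Rademacher argument (Liang et al., 2015). Let $\sigma_i$ be independent random signs. The contraction inequality of Meir & Zhang (2003, Lemma 5) states that, if $|g_i(f)-g_i(f')|\le|h_i(f)-h_i(f')|$ for all $i,f,f'$, then for any function $c$,

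$$
\mathbb E_\sigma\sup_f\Big\{c(f)+\sum_i\sigma_ig_i(f)\Big\}\le\mathbb E_\sigma\sup_f\Big\{c(f)+\sum_i\sigma_ih_i(f)\Big\}.
$$

Symmetrize with an independent sample, assigning half of the quadratic term to each sample, and apply this inequality. The expected supremum is at most

$$
\mathbb E\sup_{u_y}\Big\{\frac{8\Lambda}N\sum_i\sigma_iu_y(H_{ij})-\frac1{2\delta}\mathbb Eu_y(H_j)^2\Big\}.
$$

Enlarge the supremum to the span of the $u_y$. In a basis $e_1,\dots,e_{D'}$ orthonormal under the law of $H_j$, with $D'\le D$, its expectation is

$$
32\delta\Lambda^2\sum_r\mathbb E\Big\{\frac1N\sum_i\sigma_ie_r(H_{ij})\Big\}^2=32\delta\Lambda^2\frac{D'}N .
$$

Taking the infimum over $f^\circ$ proves Proposition 2. □

## C Exact worst-case bounds

### C.1 Upper bounds in Theorem 1

By Equation (1) and Proposition 1, the absolute bias of $\widehat T$ is

$$
|\mathbb E_\delta\{(\rho-1)(g-\tfrac12)\}|\le\tau^k/2 .
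$$

The variable $\widehat T-\frac12$ averages $N$ independent terms bounded by $\|v_k\|_\infty/2$. This proves the upper bound in (a).

The first claim in (b) follows from Proposition 2. For the second, Equations (8) and (9) give, for $0<p<1$,

$$
1-\rho_0=\tau^k(\cos2k\theta-\tan\phi\sin2k\theta),\qquad1-\rho_1=\tau^k(\cos2k\theta+\cot\phi\sin2k\theta).
$$

Since $\tan\phi=\sqrt\delta\tan\theta$ and $|\sin2k\theta|\le k\sin2\theta$, we have $|\rho-1|\le\eta$. Continuity extends this bound to $p\in\{0,1\}$. If $\eta<1$, then $\rho>0$, and

$$
f_v(H)-f_\delta^*(H)=\frac{\operatorname{Cov}_\delta(\rho,\mathbf Y\mid H)}{\mathbb E_\delta(\rho\mid H)} .
$$

The absolute row sums of $\operatorname{Cov}_\delta(\mathbf Y\mid H)$ are $2f^*_{\delta,y}(1-f^*_{\delta,y})\le1/2$, so its operator norm is at most $1/2$. The squared norm of the numerator is therefore at most $\frac12\mathbb E_\delta\{(\rho-1)^2\mid H\}$. The denominator is at least $1-\eta$. The claim follows because excess Brier risk equals $\|f_v-f_\delta^*\|_\delta^2$.

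### C.2 Reduction to binomial mixtures

Let $\nu_+,\nu_-$ be distributions on $[0,1]$, and put $Q_\pm=\int q\,d\nu_\pm$ and $\Gamma=|Q_+-Q_-|$. Fix $B\ge1$. For $\epsilon\in\{+,-\}^B$, let $M_\epsilon$ be the law of $(Z,T)$, where $Z$ is uniform on $\{1,\dots,B\}$, $p\mid Z\sim\nu_{\epsilon_Z}$, and $T\mid(p,Z)\sim\mathrm{Binomial}(k,p)$.

**Lemma 1.** *Suppose $|\mathcal H|\ge2B$, and $\mathrm{TV}(M_\epsilon^{N},M_{\epsilon'}^{N})\le\alpha$ whenever $\epsilon,\epsilon'$ differ in one coordinate. Every learner has worst-case expected excess Brier risk at least $(1-\alpha)\Gamma^2/2$. If $B=1$, there is a binary loss $g$ for which every estimator of $\mathbb E_\delta g$ has worst-case mean absolute error at least $(1-\alpha)\Gamma/2$. Both claims hold with $C$ observed and uniform on $[0,1]$.*

*Proof.* We use a random partition, as in Robins & Ritov (1997). Divide $[0,1]$ into $B$ equal groups, and let $Z$ be the group containing $C$. Divide each group into $J$ equal cells. On each cell of group $z$, set $\pi_0$ equal to an independent draw from $\nu_{\epsilon_z}$. Let the labels be independent fair bits, and put $H_j^a=(Z,Y_j\oplus a)$. Every realization of $\pi_0$ satisfies Assumptions 1–2.

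Under $P_\delta$, the image is uniform on $2B$ values. At image $(z,h)$, the probability of label $1-h$ is the average of $q(\pi_0)$ over group $z$. This average converges in $L_2$ to $Q_{\epsilon_z}$ as $J\to\infty$.

Except on an event of probability at most $N^2/J$, the patients occupy distinct cells. Outside that event, the data can be coupled exactly with an experiment in which each patient receives a fresh propensity from $\nu_{\epsilon_Z}$. We may assume that estimators take values in $[0,1]$, so both error criteria are bounded and Lipschitz in the target probabilities. Letting $J\to\infty$, the worst-case risk is at least the Bayes risk in this second experiment, with $\epsilon$ uniform. There, the pairs $(Z_i,\sum_jA_{ij})$ are sufficient and have law $M_\epsilon^N$.

Fix an image in group $z$ and all coordinates of $\epsilon$ except $\epsilon_z$. The two possible Bayes vectors are at squared distance $2\Gamma^2$. The average squared distance from any prediction to them is therefore at least $\Gamma^2/2$. The two data laws have common mass at least $1-\alpha$, and averaging over images proves the first claim.

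For the second, let $g$ indicate that the image bit differs from the label. Its target mean is $Q_\pm$, and the average distance from any number to $Q_+$ and $Q_-$ is at least $\Gamma/2$. □

### C.3 Lower bounds in Theorem 1

The polynomial $W(p)=\frac12+\frac12\{p\,\bar v_k(1,p)-(1-p)\bar v_k(0,p)\}$ has degree at most $k$. By Equations (8) and (9),

$$
W(p)-q(p)=\tfrac12\{(1-\rho_0)\cos^2\phi-(1-\rho_1)\sin^2\phi\}=\frac{\tau^k}2\cos(2\phi+2k\theta).
$$

The phase increases continuously from $0$ to $(k+1)\pi$. Hence there are points $p_0<\dots<p_{k+1}$ with $W(p_j)-q(p_j)=(-1)^j\tau^k/2$.

Put $c_j=\prod_{r\ne j}|p_j-p_r|^{-1}$. Divided differences of order $k+1$ vanish on polynomials $F$ of degree at most $k$, so $\sum_j(-1)^jc_jF(p_j)=0$ for all such $F$. Taking $F=1$ shows that the odd and even indices have equal total weight. Normalize these two sets of weights to obtain $\nu_+$ and $\nu_-$.

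These distributions have the same first $k$ moments, and therefore give the same law of $T$. They also give the same mean of $W$, so $\Gamma=\tau^k$. Lemma 1 with $B=1$ and $\alpha=0$ completes the proof of Theorem 1. □

## D Weight tables with controlled entries

### D.1 Coefficient bounds

**Lemma 2.** *For integers $0\le l<k'\le k$,*

$$
\|b_l\|_\infty\le4\sqrt{\delta k'}\,\exp\Big\{\frac{2k'-1}2\,I\Big(\frac{2l+1}{2k'-1}\Big)\Big\}. \tag{10}
$$

*For $0\le l\le k-5$,*

$$
\Big\|b_l-\frac{k-l-3}{k+l}\,b_{l+2}\Big\|_\infty\le16\sqrt{\delta\,\kappa_{l+5}}. \tag{11}
$$

*Proof.* Fix $(a,S)$, and put

$$
p=\frac{S+1}{k+1},\qquad t=\sqrt{\frac p{1-p}}\,e^{\mathrm i\psi},\qquad s=2\sqrt{p(1-p)},\qquad y=s\cos\psi .
$$

Then $(1-p)|1\pm t|^2=1\pm y$.

When $0<p<1$ and $np$ is an integer, a $\mathrm{Binomial}(n,p)$ variable equals $np$ with probability at least $\{8np(1-p)\}^{-1/2}$ (Cover & Thomas, 2006, Lemma 17.5.1). Since $\binom{k-1}S\ge p(1-p)\binom{k+1}{S+1}$ and $p^{a/2}(1-p)^{(1-a)/2}\ge\sqrt{p(1-p)}$, this gives

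$$
\binom{k-1}Sp^{S+a/2}(1-p)^{k-1/2-S-a/2}\ge\frac1{\sqrt{8(k+1)}}\ge\frac1{4\sqrt k}.
$$

Cauchy's formula therefore implies, for every real polynomial $F$,

$$
\frac{|[t^{2S+a}]F|}{\binom{k-1}S}\le\frac{4\sqrt k}\pi\int_0^\pi(1-p)^{k-1/2}|F(t)|\,d\psi. \tag{12}
$$

For $M>0$ and $x\in[0,1]$, Pinsker's inequality for the Bernoulli laws with means $(1+x)/2$ and $(1+y)/2$ gives

$$
(1-p)^{M/2}\,|1+t|^{M(1+x)/2}\,|1-t|^{M(1-x)/2}\le\exp\Big\{\frac M2I(x)-\frac M4(y-x)^2\Big\}. \tag{13}
$$

Taking $M=2k-1$ and $x=(2l+1)/M$ proves Equation (10) for $k'=k$. For $k'<k$, average the table $b_l$ built for $k'$ records over all subsets of $k'-1$ of the other records. The resulting table has the same mean polynomials as the table $b_l$ built for $k$ records, so the two are equal. Averaging cannot increase the supremum norm, which proves Equation (10).

For Equation (11), take $M=2k-3\ge k$ and $x=(2l+3)/M$. Then $(k-l-3)/(k+l)=(1-x)/(1+x)$. The table in Equation (11) is obtained as in Equation (2) from

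$$
F(t)=(1+t)^{M(1+x)/2}(1-t)^{M(1-x)/2}\;\frac{2x(1+t^2)-4t}{1+x}.
$$

On the circle of integration,

$$
\begin{aligned}
(1-p)^2\,|x(1+t^2)-2t|^2&=(s-x\cos\psi)^2+x^2(1-s^2)\sin^2\psi\\
&=(y-x)^2+(1-x^2)s^2\sin^2\psi .
\end{aligned}
$$

By Equation (13), the integrand in Equation (12) is thus at most

$$
2e^{MI(x)/2}\,(|y-x|+s\sin\psi)\,e^{-M(y-x)^2/4}.
$$

We have $|y-x|e^{-M(y-x)^2/4}\le\sqrt{2/(eM)}$. Substituting $y=s\cos\psi$ also gives

$$
\frac1\pi\int_0^\pi s\sin\psi\;e^{-M(y-x)^2/4}\,d\psi\le\frac2{\sqrt{\pi M}} .
$$

These two bounds sum to less than $2/\sqrt M$. The table is therefore bounded by $16\sqrt\delta\,e^{MI(x)/2}$. Finally,

$$
MI(x)=\int_0^{l+3/2}\log\frac{k-3/2+u}{k-3/2-u}\,du\le\sum_{j=1}^{l+2}\log\frac{k+j+3}{k-j-2}\le\log\kappa_{l+5}.
$$

This proves Equation (11). □

Taking $k'=l+1$ in Equation (10) gives $\|b_l\|_\infty\lesssim\sqrt{l+1}\,2^l$. Hence $\sup_k\|v_k\|_\infty<\infty$ when $\tau<1/2$, that is, when $\delta<9$.

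### D.2 Proof of Proposition 3

At $x=\tanh\lambda$, we have $I(x)<x\operatorname{artanh}x=\lambda x$. By continuity, we can fix $x_0\in(\tanh\lambda,1)$, depending only on $\delta$, such that

$$
c_0=\lambda-\frac{I(x_0)}{x_0}>0,\qquad\beta=\frac{1-x_0}{(1+x_0)\tau^2}<1 .
$$

**Construction and bias.** Let $m'=\max(m-4,0)$. Call an index $0\le l<m'$ *low* if $2l+1\le x_0(2k-1)$. Set $r_l=0$ for low indices and $r_l=(k-l-3)/(k+l)$ for the others. In the latter case, $(2l+3)/(2k-3)>x_0$. Thus $0\le r_l\le\beta\tau^2$ in both cases. Define

$$
\gamma_l=\tau^l+r_{l-2}\gamma_{l-2},\qquad\widetilde v_m=(1-\tau)\sum_{l=0}^{m'-1}\gamma_l\,(b_l-r_lb_{l+2}), \tag{14}
$$

with $r_l=\gamma_l=0$ for $l<0$. Induction gives $0\le\gamma_l\le\tau^l/(1-\beta)$, and the sum telescopes to

$$
\widetilde v_m=v_{m'}-(1-\tau)\big(r_{m'-2}\gamma_{m'-2}\,b_{m'}+r_{m'-1}\gamma_{m'-1}\,b_{m'+1}\big),
$$

where terms with zero coefficients are omitted. Each $b_l$ has a symbol of modulus one. Equations (8) and (9) therefore give

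$$
\chi_{\widetilde v_m}(p)\le\tau^{m'}\Big(1+\frac{2\sqrt\delta}{1-\beta}\Big)\lesssim\tau^m .
$$

**Size of the entries.** For a low index $l$, let $k'$ be the least integer with $x_0(2k'-1)\ge2l+1$. Then $l<k'\le k$ and $2k'-1\le(2l+3)/x_0$. Equation (10) gives $\tau^l\|b_l\|_\infty\lesssim\sqrt{l+1}\,e^{-c_0l}$, which is summable. For the other indices, $l\le m-5$, so Equation (11) applies. With $a_l=\tau^l\sqrt{\kappa_l}$, we obtain

$$
\|\widetilde v_m\|_\infty\lesssim1+\sum_{l=0}^ma_l .
$$

It remains to show that this sum is $\lesssim1+a_m$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives

$$
\tfrac12\log\kappa_l=\sum_{j=1}^l\operatorname{artanh}\frac{2j-1}{2k+1}\le\frac{2k+1}2\,I\Big(\frac{2l}{2k+1}\Big).
$$

The ratio $I(x)/x$ is increasing, so $a_l\le e^{-c_0l}$ whenever $2l\le x_0(2k+1)$. These terms have a bounded sum. For all larger $l<k$,

$$
\frac{a_{l+1}}{a_l}=\tau\exp\Big(\operatorname{artanh}\frac{2l+1}{2k+1}\Big)\ge\beta^{-1/2}.
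$$

The remaining terms thus sum to at most $a_m/(1-\sqrt\beta)$. □

## E Minimax rates

### E.1 Proof of Theorem 2

**Upper bound.** Apply Proposition 2 to $\widetilde v_{m_*}$. By Proposition 3 and $\kappa_{m_*}\le N/D$, the expected excess risk is at most a constant times

$$
\tau^{2m_*}+\frac DN\big(1+\tau^{2m_*}\kappa_{m_*}\big)\le\frac DN+2\tau^{2m_*}.
$$

When $|\mathcal H|=D$, the class of all predictors is compact and convex and satisfies the dimension condition, so a stationary point exists.

**Lower bound.** Let $\nu_0$ be the law of $p=\sin^2\theta$ for $\theta$ uniform on $[0,\pi/2]$. This is the $\mathrm{Beta}(1/2,1/2)$ law, whose orthogonal polynomials are $\varphi_l(p)=\cos2l\theta$. Let $T\mid p\sim\mathrm{Binomial}(k,p)$, and set $\kappa_{k+1}=\infty$. We use the beta–binomial eigenvalue identity (Diaconis et al., 2008)

$$
\mathbb E_{\nu_0}\big[\{\mathbb E_{\nu_0}(\varphi_l(p)\mid T)\}^2\big]=\frac1{2\kappa_l},\qquad1\le l\le k+1. \tag{15}
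$$

To verify it, consider the self-adjoint operator $\varphi\mapsto\mathbb E[\mathbb E\{\varphi(p)\mid T\}\mid p]$ on $L_2(\nu_0)$. Since

$$
\mathbb E(p^l\mid T)=\prod_{j=1}^l\frac{T+j-1/2}{k+j},
$$

the operator maps $p^l$ to $p^l/\kappa_l$ plus a polynomial of lower degree. Hence $\varphi_l$ is an eigenfunction with eigenvalue $1/\kappa_l$. Its squared norm is $1/2$, which gives Equation (15).

With $z=e^{2\mathrm i\theta}$, Equation (7) gives $e^{2\mathrm i\phi}=\Omega_*/\overline{\Omega_*}=(z-\tau)/(1-\tau z)$. Therefore

$$
q(p)=\frac{1-\cos2\phi}2=\frac{1+\tau}2-\frac{1-\tau^2}2\sum_{l\ge1}\tau^{l-1}\varphi_l(p). \tag{16}
$$

Fix $1\le l\le k+1$, and set

$$
B=\lfloor D/2\rfloor,\qquad\xi^2=\tfrac14\min(1,D\kappa_l/N),\qquad d\nu_\pm=(1\pm\xi\varphi_l)\,d\nu_0 ,
$$

with $\xi>0$. By Equation (16), $\Gamma=\xi(1-\tau^2)\tau^{l-1}/2$.

Suppose $\epsilon,\epsilon'$ differ in one coordinate, and let $M_0=(M_\epsilon+M_{\epsilon'})/2$. By Equation (15) and $2B\ge D/2$, the chi-squared divergence of either law from $M_0$ is

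$$
\frac{\xi^2}{2B\kappa_l}\le\frac1{2N}.
$$

The corresponding product laws have divergence at most $e^{1/2}-1$ from $M_0^N$. The triangle inequality gives $\mathrm{TV}(M_\epsilon^N,M_{\epsilon'}^N)\le(e^{1/2}-1)^{1/2}<0.81$. Lemma 1 now yields

$$
\mathfrak M(N,k,D)\gtrsim\tau^{2(l-1)}\min(1,D\kappa_l/N).
$$

The choice $l=1$ gives $D/N$, and the choice $l=m_*+1$ gives $\tau^{2m_*}$. □

### E.2 Proof of Corollary 1

For (a), each factor of $\kappa_l$ in Equation (5) decreases with $k\ge l$. Hence $\kappa_l\le\binom{2l}l\le4^l$. If $m_*<k$, then $N/D<4^{m_*+1}$. Since $\delta\le9$ means $\tau\le1/2$, this gives $\tau^{2m_*}\le4D/N$. If $m_*=k$, the claim is Equation (6).

For (b), Stirling's formula gives $\log\kappa_l=2kI(l/k)+O(\log k)$, uniformly over $0\le l\le k$. The function $I$ is continuous and strictly increasing, with $I(1)=\log2$. Thus $m_*/k\to x_c$ and $\tau^{2m_*}=n^{-2c\lambda x_c+o(1)}$.

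The exponent $2c\lambda x_c$ equals $2c\lambda$ for $c\le1/(2\log2)$ and equals $\lambda x_c/I(x_c)$ for larger $c$. It is continuous and strictly increasing in $c$, and it equals one at $c=c_\delta$. This proves (b).

For (c), $\delta>9$ gives $\lambda<\log2$, so $c_\delta>1/(2\log2)$. In the stated interval, $x_c<1$, and hence $2c\lambda x_c<\min(1,2c\lambda)$. The right side is the exponent of $D/N+\tau^{2k}$. □

As $\delta\to\infty$, we have $\lambda\sim2/\sqrt\delta$. The expansion $I(x)=x^2/2+O(x^4)$ then gives $\bar x\sim2\lambda$ and $c_\delta\sim\delta/16$, as stated in Section 3.3.
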